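# Uniqueness and Lipschitz Stability for Any Number of Front-Facing BRDF Lobes on the Visible Hemisphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of reflectance from one image of a known curved surface, when the reflectance is a sum of lobes with unknown directions and unknown monotonic profiles. Chandraker and Ramamoorthi established uniqueness for two lobes and left the well-posedness of three lobes open. We settle the problem for any number of lobes, provided that each lobe points into the visible hemisphere, vanishes on normals facing away from it, and is observed over that whole hemisphere. The image then determines the number of lobes, their directions and their profiles. Among models with the correct number of lobes, the parameter error is comparable to the $L^1$ image error, with constants depending on the true material.

If only an open patch is observed and no lobe is polynomial there, the directions remain unique and stable among models with the correct number of lobes. The observed parts of the profiles are determined up to an explicit finite-dimensional space of polynomials. For uniqueness of the directions, only polynomial lobes of bounded degree need to be excluded, and our bound is optimal for two and three lobes.

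## 1. Introduction

A homogeneous object under a directional source displays a slice of its bidirectional reflectance distribution function (BRDF), as a function of the surface normal $n$. Chandraker and Ramamoorthi [4] model this slice as

$$\rho(n)=\sum_{i=1}^K f_i(\alpha_i^\top n),\tag{1}$$

with unknown unit vectors $\alpha_i$ and unknown increasing profiles $f_i$. Their main result [4, Proposition 6] is uniqueness for $K=2$, when the directions are linearly independent and the profiles are neither linear nor quadratic. They ask whether $K=3$ is well-posed and conjecture that it is ill-conditioned. They regard guarantees for $K>3$ as unavailable, because the directions are then linearly dependent.

In this paper, we show that the number of lobes is not an obstacle. Functions of distinct projections can cancel on an open subset of the sphere only if they are polynomials. A nonzero lobe that is seen to vanish on an open set is not a polynomial, so it cannot be traded against other lobes. We prove the cancellation result for a class that also contains the derivative of a lobe with respect to its direction. This is what yields stability as well as uniqueness.

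Our contributions are the following. Except where noted, the true and fitted lobes are monotonic, front-facing and zero on normals facing away from them (Section 3).

- On the visible hemisphere, non-constant lobes with distinct directions are uniquely determined, for every $K$ and with $K$ unknown (Proposition 3). Dependent directions are allowed, as are linear, quadratic and discontinuous profiles.
- In the same setting with $K$ known, estimation is Lipschitz stable at every material (Proposition 8). This answers the question of [4] for all $K$.
- On an arbitrary patch, among fits with at most $K$ lobes, the axes are unique if no lobe is a polynomial of degree at most $(2K+1)(K-1)$ there. This needs none of the physical conditions. We describe the remaining ambiguity exactly (Propositions 2, 4 and 5), and the degree is optimal for $K=2,3$.
- For lobes that are non-polynomial on the patch, Lipschitz stability holds on its compact subsets, modulo that ambiguity (Proposition 7). For such lobes, we also determine what is lost when the attached shadow is discarded (Proposition 6).

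## 2. Related Work

The model (1) and its two-lobe theory are due to [4], and the model was later applied to photometric stereo [9]. The argument in [4] follows Yuan's work on additive index models [16]. It reduces two lobes to a functional equation on a planar open set. Three independent projections of a unit normal satisfy a quadratic constraint, so this reduction does not extend to them.

In Euclidean space, sums of sufficiently regular ridge functions are unique up to polynomials [3, 14]. Robust recovery algorithms also exist, under smoothness and non-degeneracy assumptions [6]. These works use derivatives in all ambient directions, which data on a sphere do not provide.

Several of our tools come from other fields. In web geometry, a cancellation among lobes is an abelian relation, and Bol proved that such relations form a finite-dimensional space (see [13]). Marín, Pereira and Pirio [10] study this space through the action of an infinitesimal symmetry. We use their idea with the spherical Laplacian in place of a vector field.

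On the whole sphere, cancellation among zonal harmonics is studied in design theory [1], with recent degree bounds that depend on the separation of the directions [8, 11]. Reznick [15] studies dependent powers of binary quadratics and relates them to spherical configurations. Our degree bound is an application of the classical Wronskian method for such problems [12], and the identities that show its sharpness are known.

Our stability proof normalizes by the parameter error, as in the theory of finite mixtures [5, 7]. Since our profiles are infinite-dimensional, we combine this with compactness of conditional averaging, a device familiar from additive models [2].

## 3. Representation

**Notation:** We write $f[\alpha]$ for the function $n\mapsto f(\alpha^\top n)$ on $\mathcal S^2$. Functions that agree almost everywhere are identified. Unit vectors are *non-parallel* if they are neither equal nor opposite.

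Polar coordinates about $\alpha$ are $t=\alpha^\top n$ and the azimuth $\phi$. The area element is $dt\,d\phi$, and the spherical Laplacian is
$$\Delta=\partial_t(1-t^2)\partial_t+(1-t^2)^{-1}\partial_\phi^2 .$$
A *box* is an open coordinate rectangle avoiding the poles.

For $a\in\mathbb R^3$, let $R_a$ be differentiation along the vector field $a\times n$. Then $R_a$ commutes with $\Delta$, and $[R_a,R_b]=-R_{a\times b}$. A distribution $F$ is *zonal about* $\alpha$ if $R_\alpha F=0$. It has *type* $\alpha$ if $(R_\alpha^3+R_\alpha)F=0$. Since $R_\alpha=\partial_\phi$, a distribution of type $\alpha$ has, in each box, the form

$$F=h_0(t)+h_1(t)\cos\phi+h_2(t)\sin\phi.\tag{2}$$

A *polynomial* on $\mathcal S^2$ is the restriction of a polynomial on $\mathbb R^3$, or equivalently a finite sum of spherical harmonics. It is determined by its values on any open set. In orthonormal coordinates $(x,y,t)$, polynomials are spanned by the functions $t^j(x\pm\mathrm i y)^k$. Hence a zonal polynomial has the form $p(t)$, and a polynomial with $R_\alpha^2F=-F$ has the form $a(t)x+b(t)y$, where $p,a,b$ are univariate polynomials.

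**Setup:** Let $v$ be the viewing direction, and let $\mathcal H=\{n\in\mathcal S^2:v^\top n>0\}$ be the visible hemisphere. The image gives $\rho$ on a *region* $\Omega$, meaning a nonempty connected open subset of $\mathcal S^2$.

**BRDF Abstraction:** A *$K$-lobe model* is a representation (1) such that, for each $i$:

- **(M1)** $f_i:[-1,1]\to\mathbb R$ is non-decreasing.
- **(M2)** $f_i=0$ on $[-1,0]$.
- **(M3)** The lobe is front-facing, that is, $\alpha_i\in\mathcal H$.

The model is *reduced* on $\Omega$ if its directions are distinct and no lobe $f_i[\alpha_i]$ is constant on $\Omega$.

In [4], profiles are defined on $[0,1]$ with $f_i(0)=0$, and (M2) extends them by zero. One may instead observe only normals at which all arguments are non-negative. That reading is covered by our results for general $\Omega$.

A direction $\alpha$ is *cut* in $\Omega$ if $\alpha^\top n<0$ for some $n\in\Omega$, and *uncut* otherwise. A lobe with a cut direction vanishes on an open subset of $\Omega$. In $\mathcal H$, the only uncut direction is $v$.

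## 4. Uniqueness of BRDF Estimation

We first determine when terms with different axes can cancel, and then apply the answer to the difference of two models. In Sections 4.1 and 4.2, the unit vectors $\alpha_1,\dots,\alpha_m$ are pairwise non-parallel, and $R_i=R_{\alpha_i}$.

### 4.1. Cancellation Among Lobes

An *$i$-leaf* is a connected component of a set $\{n\in\Omega:\alpha_i^\top n=c\}$. Let $\Sigma$ be the union of the great circles through pairs $\alpha_i,\alpha_j$. Outside $\Sigma$, the leaf directions $\alpha_i\times n$ are pairwise linearly independent. The following lemma carries local information to the whole region.

**Lemma 1.** *For each $i$, let $W_i\subseteq\Omega$ be an open union of $i$-leaves. Suppose that any point lying in all but at most one of the $W_i$ lies in all of them. Then $W=\bigcap_iW_i$ is empty or equal to $\Omega$.*

*Proof.* The case $m=1$ is trivial, so let $m\ge2$ and $W\ne\emptyset$. By hypothesis, a point belongs to $W$ whenever all but at most one of its $m$ leaves meet $W$. We use this three times.

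First, $W$ contains every component $U$ of $\Omega\setminus\Sigma$ that it meets. Otherwise, $W$ has a boundary point in $U$. Take the largest open disc in $W$ centered at a sufficiently close point of $W$. Its boundary contains some $n_0\in U\setminus W$. At most one leaf is tangent to the disc at $n_0$, and the others enter it. So $n_0\in W$, a contradiction.

Next, let $Z$ consist of the poles $\pm\alpha_i$, the intersections of distinct circles of $\Sigma$, and the points where a circle $\gamma^\perp$ of $\Sigma$ is tangent to $\alpha_i\times n$ for some $\alpha_i\neq\pm\gamma$. A tangency point is orthogonal to both $\gamma$ and $\gamma\times\alpha_i$, so $Z$ is finite.

Suppose that $n_0\in(\Omega\cap\Sigma)\setminus Z$ is in the closure of $W$. Its circle divides a small disc around $n_0$ into two halves. By the first step, one half lies in $W$. All but at most one of the leaves through $n_0$ cross the circle transversally, so $n_0\in W$. Thus $W\setminus Z$ is open and closed in the connected set $\Omega\setminus Z$, and equals it.

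Finally, at a point of $Z\cap\Omega$, at most one leaf is a single point. The others meet $\Omega\setminus Z$, so this point is also in $W$. $\square$

**Proposition 1.** *Let $F_i$ be a distribution of type $\alpha_i$ on a region $\Omega$, for $i=1,\dots,m$. If $\sum_iF_i=0$, then each $F_i$ is a polynomial on $\Omega$.*

*Proof.* We may assume $m\ge2$. Fix a small coordinate disc $B\subset\Omega\setminus\Sigma$. Let $V$ be the space of all tuples of distributions on $B$ satisfying

$$R_i^3F_i=-R_iF_i,\qquad \sum_iF_i=0.\tag{3}$$

*Step 1: $V$ is finite-dimensional and its elements are smooth.* Let $r_i$ be the principal symbol of $R_i$, a linear form in two variables. Put $N=3m-1$. At each point of $B$, the binary forms $r_i^3$ and $\prod_{j\ne i}r_j^3$ are coprime. Hence the map
$$(a_1,a_2)\mapsto a_1r_i^3+a_2\prod_{j\ne i}r_j^3,\qquad \deg a_1=3m-4,\quad\deg a_2=2,$$
is injective. By counting dimensions, it is an isomorphism onto the forms of degree $N$, and its inverse depends smoothly on the point.

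Every partial derivative of order $N$ can therefore be written as
$$\partial^\nu=A_1R_i^3+A_2\prod_{j\ne i}R_j^3+A_3,$$
where $A_1,A_2,A_3$ have smooth coefficients and orders at most $3m-4$, $2$ and $N-1$, respectively.

Apply this identity to $F_i$. In the first term, replace $R_i^3F_i$ by $-R_iF_i$. In the second, substitute $F_i=-\sum_{j\ne i}F_j$. For each $j$, commute $R_j^3$ to the right and replace $R_j^3F_j$ by $-R_jF_j$. The commutators contribute terms of order less than $N$. So $\partial^\nu F_i$ is a combination, with smooth coefficients, of derivatives of the $F_j$ of order less than $N$.

Consequently, the vector $Y$ of all these lower derivatives satisfies $\partial_1Y=M_1Y$ and $\partial_2Y=M_2Y$, with smooth matrices $M_1,M_2$. Locally, $Y$ lies in some Sobolev space, and these equations raise its Sobolev order indefinitely. Thus $Y$ is smooth. Along any path it solves a linear ODE, so it is determined by its value at one point.

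*Step 2: the $F_i$ are polynomials near the center of $B$.* Since $\Delta$ commutes with each $R_i$, it acts componentwise on $V$. Hence there is a non-constant polynomial $\mu$ with $\mu(\Delta)F_i=0$ on $B$ for every $i$.

Write $F_i$ as in (2), in a box around the center of $B$. Then $\mu(L_0)h_0=0$ and $\mu(L_1)h_1=\mu(L_1)h_2=0$, where
$$L_k=\frac{d}{dt}(1-t^2)\frac{d}{dt}-\frac{k^2}{1-t^2}.$$
These linear ODEs have analytic coefficients and no singular points in $(-1,1)$. Their solutions therefore extend analytically to that interval. This gives an analytic function $\widehat F_i$ on $\mathcal S^2\setminus\{\pm\alpha_i\}$ that agrees with $F_i$ on the box.

The sphere with all $2m$ poles removed is connected, so $\sum_i\widehat F_i=0$ there. Near $\pm\alpha_i$, every term other than $\widehat F_i$ is analytic. Hence $\widehat F_i$ extends analytically across its own poles. By continuation, it has type $\alpha_i$ and satisfies $\mu(\Delta)\widehat F_i=0$ on all of $\mathcal S^2$. Its harmonic expansion involves only degrees $l$ with $\mu(-l(l+1))=0$, so it is a polynomial.

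*Step 3: propagation.* Let $W_i$ be the largest open subset of $\Omega$ on which $F_i=\widehat F_i$. Applying (2) to $F_i-\widehat F_i$ shows that $W_i$ is a union of $i$-leaves. Since $\sum_i(F_i-\widehat F_i)=0$, Lemma 1 applies. By Step 2, the $W_i$ have a common point, so they all equal $\Omega$. $\square$

### 4.2. The Space of Ambiguities

For zonal terms, Proposition 1 says that every cancellation comes from the space
$$\mathcal N=\Big\{(p_1,\dots,p_m):\ p_i\in\mathbb R[t],\ \ \sum_ip_i[\alpha_i]=0\text{ on }\mathcal S^2\Big\}.$$
This space can be computed by finite linear algebra. Let $P_l$ be the Legendre polynomial of degree $l$, and let $\Gamma_l$ be the $m\times m$ matrix with entries $P_l(\alpha_i^\top\alpha_j)$.

**Proposition 2.** *A tuple with $p_i=\sum_lc_{li}P_l$ belongs to $\mathcal N$ if and only if $\Gamma_lc_l=0$ for every $l$. Moreover, $\Gamma_l$ is invertible when*
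$$l>D(m):=\tfrac12(m+1)(m-2).$$

*Proof.* Harmonics of different degrees are orthogonal, so membership in $\mathcal N$ means that $\sum_ic_{li}P_l[\alpha_i]=0$ for each $l$. By the addition formula, the Gram matrix of the $P_l[\alpha_i]$ is $\frac{4\pi}{2l+1}\Gamma_l$. This proves the first claim.

Now suppose that $\sum_jc_jP_l[\alpha_j]=0$ with $c\ne0$. Then $m\ge2$, so $D(m)\geq 0$ and we may assume $l\ge1$. The homogeneous extension of $P_l[\alpha]$ to $\xi\in\mathbb C^3$ is a fixed nonzero multiple of $(\alpha^\top\xi)^l$, plus a multiple of $\xi^\top\xi$. Substitute
$$\xi(w)=(1-w^2,\ \mathrm i(1+w^2),\ 2w),$$
which is nonzero and satisfies $\xi^\top\xi=0$. We obtain $\sum_jc_jq_j^l=0$, where $q_j(w)=\alpha_j^\top\xi(w)$.

Choose coordinates in which no $\alpha_j$ is $(0,0,\pm1)$. Then each $q_j$ has degree two. The $q_j$ are pairwise coprime, since at a common root $\xi(w)$ would be a complex multiple of the real vector $\alpha_j\times\alpha_k$, contradicting $\xi^\top\xi=0$.

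Take a minimal dependent subfamily of the $q_j^l$, of size $r$. Then $3\le r\le m$. If $l\le r-2$, we are done. Otherwise, consider the Wronskian of any $r-1$ members. It is nonzero and, up to a constant factor, independent of the member omitted. It is therefore divisible by $q_j^{\,l-r+2}$ for all $r$ members.

Computing the Wronskian in a basis with distinct degrees, all at most $2l$, shows that its degree is at most $(r-1)(2l-r+2)$. Thus
$$2r(l-r+2)\le(r-1)(2l-r+2),$$
which gives $l\le D(r)\le D(m)$. $\square$

We write $\mathcal N_\Omega$ for the subspace of $\mathcal N$ in which $p_i=0$ whenever $\alpha_i$ is cut in $\Omega$. If at most one direction is uncut, then $\mathcal N_\Omega=\{0\}$.

### 4.3. K-lobe BRDFs on the Hemisphere

**Proposition 3.** *If two models are reduced on $\mathcal H$ and have the same image there, then they have the same number of lobes and, up to order, the same directions and profiles.*

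*Proof.* Subtract the models and collect terms with the same direction, obtaining $\sum_\gamma d_\gamma[\gamma]=0$ on $\mathcal H$. By (M3), the directions $\gamma$ are pairwise non-parallel. By Proposition 1, each term is a polynomial on $\mathcal H$.

If $\gamma\ne v$, the term vanishes on an open subset of $\mathcal H$, and hence throughout $\mathcal H$. The term with $\gamma=v$, if present, must then vanish too. Since $\gamma^\top n$ takes every value in $(0,1)$ on $\mathcal H$, all $d_\gamma$ are zero. No lobe of either model is zero, so their lobes match. $\square$

**Remark 1.** For profiles extended by zero, this contains the two-lobe theorem of [4] on the full sphere, where competing directions are unrestricted. Take $v$ along $\alpha_1+\alpha_2$, so that $\rho$ vanishes near $-v$. A competing lobe whose profile is positive on $(0,1]$ must then satisfy (M3).

**Remark 2.** For data on $\mathcal H$ alone, (M3) cannot simply be dropped. Write $t_+=\max(t,0)$. If $\alpha_1+\alpha_2=cv$ with $c>0$, then on $\mathcal H$,
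$$(\alpha_1^\top n)_++(\alpha_2^\top n)_+=(-\alpha_1^\top n)_++(-\alpha_2^\top n)_++c\,(v^\top n)_+ .$$

### 4.4. K-lobe BRDFs on a Patch

The next result does not require (M1)–(M3).

**Proposition 4.** *Suppose that $\sum_{i=1}^Kf_i[\alpha_i]=\sum_{j=1}^Lg_j[\beta_j]$ on a region $\Omega$, where $L\le K$, the profiles are integrable on $[-1,1]$, and the $\alpha_i$ are pairwise non-parallel. Assume that no $f_i[\alpha_i]$ agrees on $\Omega$ with a polynomial in $\alpha_i^\top n$ of degree at most $(2K+1)(K-1)$.*

*Then $L=K$. After reordering, and replacing some pairs $(\beta_j,g_j(t))$ by $(-\beta_j,g_j(-t))$, there is $p\in\mathcal N$ such that*
$$\beta_i=\alpha_i,\qquad g_i[\alpha_i]=(f_i+p_i)[\alpha_i]\ \text{ on }\Omega .$$
*If both sides are models, no sign changes are needed and $p\in\mathcal N_\Omega$.*

*Proof.* Collect the difference of the two sums by axes, of which there are at most $2K$. By Propositions 1 and 2, each collected term is a zonal polynomial of degree at most $D(2K)=(2K+1)(K-1)$. So each $\alpha_i$ is parallel to some $\beta_j$. As $L\le K$, this matches the terms bijectively, and their differences form an element of $\mathcal N$. For models, (M3) excludes opposite directions, and (M2) forces $p_i=0$ at each cut direction. $\square$

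For three lobes, the ambiguity has a simple description.

**Proposition 5.** *For three pairwise non-parallel directions, $\mathcal N$ consists of the constant tuples with sum zero, except in two cases. Each exception adds exactly one dimension:*

1. *The directions are coplanar, with $\sum_ic_i\alpha_i=0$ and $c\neq0$. The extra tuple is $p_i=c_it$.*
2. *The directions are orthonormal. The extra tuple is $p_i=t^2-\frac13$.*

*Proof.* Since $D(3)=2$, only degrees $0,1,2$ occur. Degree $0$ gives the constants, and degree $1$ gives the first exception.

A relation of degree $2$ means that $\sum_ic_i\alpha_i\alpha_i^\top=\lambda I$, where $\lambda=\frac13\sum_ic_i$. Suppose $\lambda=0$. Evaluate this bilinear form on vectors $a\perp\alpha_2$ and $b\perp\alpha_3$, neither orthogonal to $\alpha_1$. This gives $c_1=0$, and likewise $c_2=c_3=0$.

If $\lambda\ne0$, the matrix $A=[\alpha_1,\alpha_2,\alpha_3]$ is invertible and $\operatorname{diag}(c)A^\top A=\lambda I$. So the directions are orthonormal and the $c_i$ are equal. $\square$

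### 4.5. Attached Shadows

Suppose the source direction is $s\ne\pm v$, and only the lit normals $\mathcal L=\{n\in\mathcal H:s^\top n>0\}$ are used. By duality of convex cones, the uncut directions are the non-negative combinations of $s$ and $v$. These form the shorter closed arc from $s$ to $v$.

**Proposition 6.** *Consider a $K$-lobe model with distinct directions and continuous profiles, with no lobe polynomial on $\mathcal L$. Let $u$ of its directions lie on the arc from $s$ to $v$.*

1. *If $u\le2$, any model with at most $K$ lobes, continuous profiles and the same image on $\mathcal L$ has the same directions and the same lobes on $\mathcal L$.*
2. *If $u\ge3$, and those $u$ profiles are $C^1$ with positive derivative on $[0,1]$, then a $\binom{u-1}{2}$-parameter family of such models gives the same image, with different lobes on $\mathcal L$.*

*Proof.* By Proposition 4, a competing model differs by some $p\in\mathcal N_{\mathcal L}$. The direction of $s\times v$ lies in the closure of $\mathcal L$ and is orthogonal to every uncut $\alpha_i$. So continuity and (M2) give $p_i(0)=0$.

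Project onto the plane spanned by $s$ and $v$. The relation $\sum_ip_i[\alpha_i]=0$ becomes a polynomial identity on the unit disc, which splits into homogeneous parts. By the Vandermonde determinant, the $l$-th powers of $u$ pairwise non-proportional binary linear forms have rank $\min(u,l+1)$. Hence the tuples with all $p_i(0)=0$ form a space of dimension
$$\sum_{l\ge1}(u-l-1)_+ .$$
This is $0$ for $u\le2$, and $\binom{u-1}2$ for $u\ge3$. In the second case, adding any sufficiently small such tuple to the profiles on $[0,1]$ preserves continuity, (M1)–(M3) and the image on $\mathcal L$. $\square$

## 5. Stability of BRDF Estimation

We now bound the parameter error by the image error. The fitted model need not be reduced, and we assume no a priori bound on its profiles. Weak convergence will mean convergence against continuous, compactly supported test functions.

### 5.1. Some Basic Estimates

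If $\varphi$ has bounded variation on $[-1,1]$, then

$$\|\varphi[\beta]-\varphi[\alpha]\|_{L^1(\mathcal S^2)}\le\pi^2\operatorname{Var}(\varphi)\,|\beta-\alpha|.\tag{4}$$

For smooth $\varphi$, move the direction at unit speed along a shortest arc, whose length is at most $\frac\pi2|\beta-\alpha|$. The derivative of the lobe has $L^1$ norm at most $2\pi\operatorname{Var}(\varphi)$. The general case follows by smoothing.

The next lemma separates the individual terms of a sum whose directions are moving.

**Lemma 2.** *Let $\beta_{ik}\to\alpha_i$ as $k\to\infty$, where $\alpha_1,\dots,\alpha_m$ are pairwise non-parallel. Let $E_{ik}=h_{ik}[\beta_{ik}]$ with $h_{ik}$ integrable, and put $S_k=\sum_iE_{ik}$. Suppose that the $E_{ik}$ are bounded in $L^1(B)$ for some disc $B\subset\Omega$. Then, for every compact $Q\subset\Omega$:*

*(a) If $S_k$ is bounded in $L^1(\Omega)$, each $E_{ik}$ is bounded in $L^1(Q)$.*

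*(b) If $S_k\to0$ in $L^1(\Omega)$ and each $E_{ik}\to0$ weakly on $B$, then each $E_{ik}\to0$ in $L^1(Q)$.*

*Proof.* Assume $m\geq2$. Let $W_i$ be the set of points of $\Omega$ having a neighborhood on which the $L^1$ norms of $E_{ik}$ are bounded, in case (a), or tend to zero, in case (b).

Away from the poles, polar coordinates about $\beta_{ik}$ can be chosen to converge smoothly to those about $\alpha_i$. So a point $n\ne\pm\alpha_i$ lies in $W_i$ exactly when $h_{ik}$ has the corresponding property on an interval around $\alpha_i^\top n$. Thus $W_i$ is an open union of $i$-leaves. By the hypothesis on $S_k$, Lemma 1 applies, and it suffices to find one point common to all $W_i$. In case (a), any point of $B$ will do.

In case (b), shrink $B$ so that its closure avoids $\Sigma$. For $j\ne i$ and large $k$, the pair $(t,\tau)=(\beta_{ik}^\top n,\beta_{jk}^\top n)$ is then a coordinate system on $B$. Take a smooth $\chi\ge0$, compactly supported in $B$ and equal to $1$ on a smaller disc. Fix $i$ and set $\sigma_k=\operatorname{sgn}h_{ik}$. Then

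$$\int\chi|E_{ik}|=\int\chi\,\sigma_k[\beta_{ik}]\,S_k-\sum_{j\ne i}\int\sigma_k(t)\Big(\int h_{jk}(\tau)\,\kappa_{jk}(t,\tau)\,d\tau\Big)dt,\tag{5}$$

where $\kappa_{jk}$ is $\chi$ times the area density in the coordinates $(t,\tau)$.

The continuous kernels $\kappa_{jk}$ converge uniformly. For large $k$, their $\tau$-supports lie in a fixed compact subset of the interval $\{\alpha_j^\top n:n\in B\}$. By the hypotheses, read in polar coordinates, $h_{jk}$ is locally bounded in $L^1$ on this interval and tends weakly to zero there.

So the inner integrals in (5) are uniformly bounded, and tend to zero for each $t$. By dominated convergence, the right side of (5) tends to zero. The smaller disc therefore lies in every $W_i$. $\square$

### 5.2. K-lobe BRDFs on a Patch

Fix a model $\rho=\sum_{i=1}^Kf_i[\alpha_i]$ with distinct directions, and a compact set $Q\subset\Omega$. For an ordered model $\tilde\rho=\sum_{i=1}^Kg_i[\beta_i]$, define the error modulo the ambiguity as
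$$d_Q(\tilde\rho)=\sum_i|\beta_i-\alpha_i|+\min_{p\in\mathcal N_\Omega}\sum_i\big\|g_i[\beta_i]-(f_i+p_i)[\alpha_i]\big\|_{L^1(Q)}.$$

**Proposition 7.** *Let the $K$-lobe model $\rho$ be reduced on a region $\Omega$. Assume that either*

*(i) no lobe of $\rho$ is a polynomial on $\Omega$, or*

*(ii) at most one direction of $\rho$ is uncut in $\Omega$.*

*Then for each compact $Q\subset\Omega$ there is $C=C(\rho,\Omega,Q)$ such that every $K$-lobe model $\tilde\rho$, suitably ordered, satisfies*
$$d_Q(\tilde\rho)\le C\,\|\tilde\rho-\rho\|_{L^1(\Omega)}.$$

*Proof.* Enlarge $Q$ so that it contains a disc. Suppose the claim fails. Then there are models $\rho_k=\sum_ig_{ik}[\beta_{ik}]$ such that, in every ordering,
$$d_Q(\rho_k)>k\,e_k,\qquad e_k:=\|\rho_k-\rho\|_{L^1(\Omega)}.$$
Since lobes are non-negative, taking $p=0$ gives

$$d_Q(\rho_k)\le2K+2\|\rho\|_{L^1(\Omega)}+e_k.\tag{6}$$

Hence $e_k\to0$. We pass to subsequences below without changing notation.

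*Step 1: the directions converge to the true ones.* Since $0\le g_{ik}[\beta_{ik}]\le\rho_k$, we may assume that each $g_{ik}[\beta_{ik}]$ converges weakly on $\Omega$ to a measure $G_i$, and that $\beta_{ik}\to\beta_i\in\overline{\mathcal H}$. The measure $G_i$ is zonal about $\beta_i$ and vanishes where $\beta_i^\top n<0$. Also, $\sum_iG_i=\rho$.

Collect this relation by axes. By Proposition 1, each collected term is a polynomial. As $-\alpha_i\notin\overline{\mathcal H}$, the direction of every non-polynomial lobe of $\rho$ must be among the $\beta_j$. Under (i), we can therefore reorder so that $\beta_i=\alpha_i$ for all $i$.

If (i) fails, then (ii) holds. A non-constant lobe with a cut direction is not a polynomial. So exactly one lobe, say the $K$-th, is a polynomial, and all other directions are cut. Reorder so that $\beta_i=\alpha_i$ for $i<K$. The collected terms for these axes are polynomials that vanish on open sets, so they are zero.

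If $\beta_K\ne\alpha_K$, the remaining relation says that $f_K[\alpha_K]$ equals $0$ or $G_K$ on $\Omega$. In either case, it is a polynomial zonal about two non-parallel directions, and hence constant. This contradicts reducedness, so $\beta_K=\alpha_K$.

*Step 2: linearization.* In this ordering, put $\varepsilon_k=d_Q(\rho_k)>0$, and let $p_k\in\mathcal N_\Omega$ attain the minimum. By (6), the $p_k$ are bounded in this finite-dimensional space, so we may assume $p_k\to p$. Put $\varphi_{ik}=f_i+p_{ik}$ and $\varphi_i=f_i+p_i$. Split the normalized error of each lobe as
$$D_{ik}:=\frac{g_{ik}[\beta_{ik}]-\varphi_{ik}[\alpha_i]}{\varepsilon_k}=E_{ik}+T_{ik},$$
where
$$E_{ik}=\frac{(g_{ik}-\varphi_{ik})[\beta_{ik}]}{\varepsilon_k},\qquad T_{ik}=\frac{\varphi_{ik}[\beta_{ik}]-\varphi_{ik}[\alpha_i]}{\varepsilon_k}.$$
The $D_{ik}$ are bounded in $L^1(Q)$, and
$$\sum_iD_{ik}=\frac{\rho_k-\rho}{\varepsilon_k}\to0\quad\text{in }L^1(\Omega).$$
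By (4), the $T_{ik}$ are bounded in $L^1(\mathcal S^2)$. Lemma 2(a) now bounds the $E_{ik}$ on every compact subset of $\Omega$. So we may assume that $E_{ik}$ converges weakly on $\Omega$ to a measure $E_i$, which is zonal about $\alpha_i$.

Let $O_{ik}$ be the shortest rotation taking $\beta_{ik}$ to $\alpha_i$. Its rotation vector $w_{ik}$ is orthogonal to $\alpha_i$, and
$$|\beta_{ik}-\alpha_i|\le|w_{ik}|\le\tfrac\pi2|\beta_{ik}-\alpha_i|.$$
Thus $w_{ik}\to0$, and we may assume that $w_{ik}/\varepsilon_k\to\omega_i$, with $\omega_i\perp\alpha_i$. We have $\varphi_{ik}[\beta_{ik}]=\varphi_{ik}[\alpha_i]\circ O_{ik}$. Transferring this rotation to a smooth test function and using Taylor's formula gives
$$T_{ik}\to T_i:=R_{\omega_i}\big(\varphi_i[\alpha_i]\big)$$
in the sense of distributions.

Since $\varphi_i[\alpha_i]$ is zonal and $\alpha_i\times(\alpha_i\times\omega_i)=-\omega_i$, the commutation relation gives $R_{\alpha_i}^2T_i=-T_i$. Therefore $D_i=E_i+T_i$ has type $\alpha_i$, and $\sum_iD_i=0$. By Proposition 1, each $D_i$ is a polynomial on $\Omega$. So is $T_i=-R_{\alpha_i}^2D_i$.

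If $\alpha_i$ is cut, then $D_{ik}$ vanishes on a fixed open subset of $\Omega$ for large $k$, so $D_i=0$. Under (ii), it follows that all $D_i$, and hence all $T_i$, vanish on $\Omega$.

*Step 3: every $\omega_i$ is zero.* Suppose that $\omega_i\ne0$. Use coordinates $(x,y,t)$ with $t=\alpha_i^\top n$ and the $x$-axis along $\alpha_i\times\omega_i$. In each box,
$$T_i=|\omega_i|\,\varphi_i'(t)\,x,$$
where the derivative is distributional. On the other hand, $T_i=a(t)x+b(t)y$ on $\Omega$ for polynomials $a,b$. Comparing coefficients of $\cos\phi$ gives $|\omega_i|\varphi_i'=a$ on the interval $\{\alpha_i^\top n:n\in\Omega\}\cap(-1,1)$.

So $\varphi_i[\alpha_i]$, and therefore $f_i[\alpha_i]$, is a polynomial on $\Omega$. This contradicts (i). Under (ii), we have $a=0$ and $p=0$, so $f_i[\alpha_i]$ is constant on $\Omega$, which contradicts reducedness.

*Step 4: conclusion.* We now have $|\beta_{ik}-\alpha_i|=o(\varepsilon_k)$, so $T_{ik}\to0$ in $L^1(\mathcal S^2)$ by (4). Moreover, $D_i=E_i=q_i[\alpha_i]$ for some $q\in\mathcal N_\Omega$.

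The functions $E_{ik}-q_i[\beta_{ik}]$ tend weakly to zero, and their sum tends to zero in $L^1(\Omega)$. By Lemma 2(b), each tends to zero in $L^1(Q)$. Thus $D_{ik}\to q_i[\alpha_i]$ in $L^1(Q)$.

Using $p_k+\varepsilon_kq$ as a candidate in the definition of $d_Q(\rho_k)$ now gives $\varepsilon_k\le o(\varepsilon_k)$, a contradiction. $\square$

### 5.3. K-lobe BRDFs on the Hemisphere

On the hemisphere there is no ambiguity, and the estimate controls the entire profiles.

**Proposition 8.** *Let $K\geq1$, and let $\rho=\sum_{i=1}^Kf_i[\alpha_i]$ be a model that is reduced on $\mathcal H$. There is $C=C(\rho)$ such that every $K$-lobe model $\tilde\rho=\sum_ig_i[\beta_i]$, suitably ordered, satisfies*
$$C^{-1}\|\tilde\rho-\rho\|_{L^1(\mathcal H)}\le\sum_{i=1}^K\Big(|\beta_i-\alpha_i|+\|g_i-f_i\|_{L^1[0,1]}\Big)\le C\,\|\tilde\rho-\rho\|_{L^1(\mathcal H)}.$$

*Proof.* For $\beta\in\mathcal H$ and $0<t<1$, at least half of the circle $\beta^\top n=t$ lies in $\mathcal H$. So, if $h$ vanishes on $[-1,0]$,

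$$\pi\|h\|_{L^1[0,1]}\le\|h[\beta]\|_{L^1(\mathcal H)}\le2\pi\|h\|_{L^1[0,1]}.\tag{7}$$

The first inequality of the proposition follows from (7), and from (4) applied to the $f_i$.

For the second, put $e=\|\tilde\rho-\rho\|_{L^1(\mathcal H)}$. By (7) and non-negativity, the middle sum is at most $2K+(2\|\rho\|_{L^1(\mathcal H)}+e)/\pi$. So it suffices to treat small $e$. All implied constants below depend only on $\rho$.

If $\alpha_i\ne v$, the closed quarter circle starting at $\alpha_i$ and passing through $v$ lies in $\mathcal H$. Hence $\mathcal H$ contains a closed polar sector $\{0\le t\le1,\ |\phi|\le\phi_0\}$ about $\alpha_i$, with $\phi_0>0$. Let $Q\subset\mathcal H$ be a compact neighborhood of these sectors.

Apply Proposition 7 under hypothesis (ii), with $\mathcal N_{\mathcal H}=\{0\}$. Together with (4), it gives
$$|\beta_i-\alpha_i|=O(e),\qquad\|(g_i-f_i)[\beta_i]\|_{L^1(Q)}=O(e).$$
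For small $e$ and $\alpha_i\ne v$, the set $Q$ contains a sector of the same width about $\beta_i$. Integrating over it gives $\|g_i-f_i\|_{L^1[0,1]}=O(e)$. By (4) and (7), each such lobe has error $O(e)$ in $L^1(\mathcal H)$.

Finally, suppose that some $\alpha_i=v$. Subtracting the other lobes from $\tilde\rho-\rho$ shows that this lobe also has error $O(e)$ in $L^1(\mathcal H)$. Then (4) and (7) give $\|g_i-f_i\|_{L^1[0,1]}=O(e)$. $\square$

## 6. Examples and Insights

**Two lobes and the cube:** For $K=2$, the degree in Proposition 4 is $5$, and it cannot be lowered. Take $v=(0,0,1)$ and $\gamma_{ab}=(a,b,1)/\sqrt3$, for $a,b=\pm1$. At $n=(x,y,z)\in\mathcal S^2$, the sums $\sum_{a,b}ab\,(\gamma_{ab}^\top n)^l$ for $l=1,3,5$ are
$$0,\qquad 24\,xyz/3^{3/2},\qquad 80\,xyz/3^{5/2}.$$
Hence $f(t)=9t^5-10t^3+6t$ satisfies
$$f[\gamma_{++}]+f[\gamma_{--}]=f[\gamma_{+-}]+f[\gamma_{-+}].$$
This is a spherical form of the Desboves–Elkies identity (see [15]).

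Here $f(0)=0$ and $f'(t)=5(3t^2-1)^2+1>0$. Setting $f=0$ for negative arguments therefore gives two models with no common direction that agree wherever all four arguments are non-negative. In particular, the two-lobe theorem of [4] cannot be read as a statement about those normals alone.

**Three lobes and the icosahedron:** For $K=3$, the degree is $14$, and it is also optimal. Let $v$ point to the center of a face of an inscribed regular icosahedron. Its six vertices in $\mathcal H$ form two triples, $\{\alpha_i\}$ and $\{\beta_i\}$, each summing to a positive multiple of $v$.

For even $l$, the sum of $P_l[\gamma]$ over these six vertices is an icosahedrally invariant harmonic. By the character formula, the space of invariant harmonics has dimension $(5+15-20+0)/60=0$ for $l=2$, and $(29+15-20-24)/60=0$ for $l=14$ (see also [1, 15]). So both sums vanish.

Choose $p=P_{14}-cP_2$ with $p(0)=0$, and large $A,B>0$ with $A\sum_i\alpha_i=B\sum_i\beta_i$. Then $f=At+p$ and $g=Bt-p$ are increasing, vanish at zero and have degree $14$. They satisfy $\sum_if[\alpha_i]=\sum_ig[\beta_i]$. After truncation at zero, the two models still agree near $v$.

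**Source, half-angle and view:** These three directions lie on the arc from $s$ to $v$. For profiles as in Proposition 6(2), the lit normals leave a one-parameter ambiguity, which comes from the half-angle being proportional to $s+v$. Moving one direction off the arc removes it, provided the lobes remain non-polynomial on $\mathcal L$.

**Merging lobes:** The constant in Proposition 8 must depend on the material, as it does for finite mixtures [7]. Let $f(t)=e^{-1/t}$ for $t>0$, extended by zero, and let $\gamma(\theta)$ be a unit-speed great circle with $\gamma(0)=v$. By Taylor's formula, as $\eta\to0$,
$$\sum_{j=0}^{2K-1}(-1)^j\binom{2K-1}{j}f[\gamma(j\eta)]=O(\eta^{2K-1})$$
uniformly on the sphere. The even and odd terms give two reduced $K$-lobe models whose directions differ by order $\eta$. For these materials, $C$ is therefore at least of order $\eta^{-(2K-2)}$.

Thus the ill-conditioning conjectured in [4] does occur as lobes merge, although the condition number on the hemisphere is finite at every fixed reduced model.

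## 7. Discussion and Future Work

Under (M1)–(M3), estimating a reduced model from the visible hemisphere is well-posed for any given number of lobes. On smaller regions, all cancellations between distinct axes are polynomial and can be read off from finitely many Legendre matrices.

Three questions remain. Our stability constant comes from a compactness argument, and an explicit upper bound in terms of the profiles and the separation of the lobes would be useful. We have shown the degree in Proposition 4 to be optimal for $K=2,3$, but not for larger $K$. Finally, our uniqueness result on the hemisphere allows a fit with extra lobes, whereas our stability results do not. Rates for such over-fitted models would be relevant to projection pursuit, which commonly starts with more terms than it keeps.
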